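\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\st}{\leq_{\mathrm{st}}}

\title{A Root-Mean-Square Law for Age of Information in Generate-at-Will Multi-Server Systems with Preemption of Obsolete Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a generate-at-will source that updates a monitor through $N$ independent parallel servers with instantaneous acknowledgments. A packet may be preempted only when the monitor holds a sample that is at least as fresh. Each server has its own arbitrary distribution of i.i.d.\ service times, and may lose packets. For two exponential servers, Akar and Ulukus evaluated the age of information (AoI) of a zero wait policy and of a freeze/preempt policy. In this paper, we bound the AoI of all causal policies. Let $Z$ be the minimum of one service time from each server. We prove that the minimum mean AoI lies between $\sqrt{\E[Z^2]}$ and $\frac32\sqrt{\E[Z^2]}$. The upper bound comes from a policy that replicates each sample on all servers, preempts the remaining copies at the first reception, and uses a deterministic freeze. This policy is thus within a factor $3/2$ of optimal, and no smaller factor holds for all $N$. We find the exact infimum and supremum of the minimum mean AoI over all systems with a given mean and variance of $Z$. We also prove factor-two guarantees for the mean peak AoI and, in the increasing convex order, for the AoI distribution. The last guarantee extends to every network of independent links with instantaneous feedback.
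\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{R}{emote} monitoring and control applications depend on recent samples of a physical process, and these samples have to cross networks with random delays. The usual measure of freshness is the age of information (AoI) $\Delta(t)=t-g(t)$, where $g(t)$ is the largest timestamp that has reached the monitor by time $t$ \cite{kaul12}. The values of $\Delta(t)$ just before its downward jumps form the peak AoI (PAoI) process. See \cite{survey} for a survey.

A source can protect itself against long delays by using several paths, each modeled as a server. In the generate at will (GAW) setting, it then has to decide when to sample and which servers to use. Akar and Ulukus \cite{akar24} studied this setting with two exponential servers. They compared the zero wait (ZW) policy, which refills each server at once, with their freeze/preempt (F/P) policy, which suspends sampling for a while after each transmission and removes a packet from its server when it becomes obsolete. They derived the AoI distribution of both policies, and found numerically that F/P lowers the mean AoI by up to $13.6\%$.

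This raises the question of how low the AoI can be made by any use of freezing and of preemption of obsolete packets. With one server, a threshold rule is optimal \cite{yates15,sun17}. With $N$ servers, the state of the control problem contains the ages of all packets in service. Packets overtake each other, and one reception can release many servers. A policy may stagger its transmissions, keep servers in reserve, or use a reliable server to release an unreliable one.

We show that a single number determines the optimum up to a factor $3/2$, for every $N$ and all service time distributions. We assume independent servers with i.i.d.\ service times, instantaneous acknowledgments, and sampling at the instant of transmission. Only obsolete packets may be preempted, and copies of a received sample count as obsolete. Following the name GAW-2 in \cite{akar24}, we call this system GAW-$N$. Let $Z$ be the minimum of one service time from each server, and let $\Delta^*$ be the infimum of the mean AoI over all causal policies. Our main result is
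\begin{align}
\sqrt{\E[Z^2]}\;\leq\;\Delta^*\;\leq\;\tfrac32\sqrt{\E[Z^2]}. \label{eq:law}
\end{align}
The upper bound comes from a variant of F/P that sends each sample on all servers, which we call replicate/freeze/preempt (R/F/P). Its ingredients, replication with cancellation \cite{bedewy19} and threshold waiting \cite{yates15,sun17}, are known. The new part is the lower bound.

Our results can be summarized in three points.
\begin{itemize}
\item We prove the root-mean-square (RMS) law \eqref{eq:law}. Hence a finite mean AoI is achievable exactly when $\E[Z^2]<\infty$. In that case R/F/P is within a factor $3/2$ of optimal, and within $7/5$ for two servers. The factor tends to one as the coefficient of variation of $Z$ grows.
\item We prove that these bounds are sharp when $N$ is unrestricted. For every mean and variance of $Z$, there are systems whose optimum is arbitrarily close to $\sqrt{\E[Z^2]}$, and we also give the exact supremum of $\Delta^*$. The factor $3/2$ for R/F/P cannot be lowered.
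\item We prove that R/F/P without freezing is within a factor two of optimal for the mean PAoI. We also prove that, for every policy with a limiting AoI distribution, some freeze time makes the AoI of R/F/P stochastically smaller than the sum of two independent draws from that distribution. This last result holds in every network of independent links with instantaneous feedback, with $Z$ replaced by the shortest-path delay.
\end{itemize}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prel} collects the elementary facts that we need. Section~\ref{sec:model} defines the system and the R/F/P policy. Section~\ref{sec:analysis} contains the theorems and their proofs. Section~\ref{sec:numerical} evaluates the bounds on examples, and Section~\ref{sec:conclusions} lists what remains open.

\section{Related Work}\label{sec:related}
Optimal sampling was first studied for a single server. Yates \cite{yates15} and Sun et al.\ \cite{sun17} show that ZW need not be optimal, and that for i.i.d.\ service times the source should wait until the AoI reaches a threshold. References \cite{arafa19,champati20,li26} optimize single-server systems in which a packet may be preempted although it is still useful. That form of preemption is excluded here, as it is in \cite{akar24}.

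For parallel servers with exogenous arrivals, \cite{kam16,yates18,akar26} evaluate the AoI of given disciplines, and \cite{fidler23} compares tail bounds for parallel and pooled channels. The closest optimality results are due to Bedewy, Sun and Shroff. For identical servers and given arrivals, \cite{bedewy19} shows that preemptive last-generated first-served (LGFS) scheduling with replication is optimal for exponential service. It also shows that the non-preemptive version is within an additive gap of optimal for new-better-than-used (NBU) service. For multi-hop networks, \cite{bedewy19b} proves optimality for exponential links and an additive gap for trees of NBU links. For arbitrary link distributions, it proves optimality among non-preemptive work-conserving policies, a class that excludes freezing. In contrast, our bounds need neither identical servers nor an aging property, and they cover policies that idle.

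The GAW system with two servers is analyzed under ZW in \cite{chen23}, and under F/P in \cite{akar24}, which is our starting point. Reference \cite{feng25} analyzes freezing for two servers in discrete time. These works evaluate or tune particular policies. We are not aware of an earlier lower bound that matches the optimum up to a universal constant for arbitrary heterogeneous servers.

Three ideas in our proofs have earlier sources. The correspondence between the AoI and the time until the next fresh reception is used, for example, in \cite{unreliable26}. A connection between AoI and shortest random paths is developed for gossip networks in \cite{maranzatto24}. Expressing a variance through an independent copy is familiar from the Efron--Stein inequality \cite{efron81}. In our argument, the copy is supplied by the second packet on each server.

\section{Preliminaries}\label{sec:prel}
We write $x\wedge y=\min(x,y)$, $x_+=\max(x,0)$ and $x_+^2=(x_+)^2$. The relation $X\st X'$ means that $\Prob(X>x)\leq\Prob(X'>x)$ for all $x$. If $X$ and $X'$ are bounded and i.i.d., then by symmetry
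\begin{align}
\E[(X-X')_+^2]=\tfrac12\E[(X-X')^2]=\mathrm{Var}(X). \label{eq:var}
\end{align}

Consider a renewal process whose gaps are distributed as $X$, with $0<\E[X]<\infty$. By the renewal reward theorem, the time until the next renewal has a time-averaged distribution with tail $\E[(X-x)_+]/\E[X]$, and a time-averaged mean $\E[X^2]/(2\E[X])$. This distribution is called the residual life of $X$.

Let $Z>0$ have a finite mean $m$. For $b\geq0$, let $X_b=\max(b,Z)$, and let $V_b$ be a residual life of $X_b$, independent of $Z$. With $r=1/\E[X_b]$, we have
\begin{align}
\Prob(V_b>x)=\begin{cases}1-rx, & 0\leq x\leq b,\\ r\,\E[(Z-x)_+], & x\geq b.\end{cases} \label{eq:residual}
\end{align}

Suppose that $Z$ also has a finite variance $\sigma^2$, and let $\rho=\sqrt{\E[Z^2]}=\sqrt{m^2+\sigma^2}$. The function $h(b)=\E[(Z-b)_+^2]-b^2$ is continuous and strictly decreasing on $[0,\infty)$, with $h(0)>0$ and $h(b)\to-\infty$. Let $\beta$ be its root, so that
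\begin{align}
\beta^2=\E[(Z-\beta)_+^2]. \label{eq:beta}
\end{align}
This is the unconstrained threshold of \cite[Theorem~4]{sun17}, written in a different form. Finally, let
\begin{align}
\hat\beta=\begin{cases}(m^2+\sigma^2)/(2m), & \sigma\leq m,\\ \sigma, & \sigma\geq m.\end{cases} \label{eq:betahat}
\end{align}

\begin{lemma}\label{lem:beta}
If $\E[Z^2]<\infty$, then $\E[V_b]\geq\beta$ for every $b\geq0$, with equality for $b=\beta$. Moreover, $\beta\leq\hat\beta$ and $m+\hat\beta\leq\frac32\rho$.
\end{lemma}
\begin{IEEEproof}
Since $X_b\geq Z$,
\begin{align*}
\E[X_b^2]-2\beta\,\E[X_b]=\E[(X_b-\beta)^2]-\beta^2\geq h(\beta)=0,
\end{align*}
with equality for $b=\beta$. This proves the first claim.

The inequality $(Z-b)_+^2\leq(Z-b\wedge m)^2$ gives
\begin{align}
h(b)\leq\sigma^2+(m-b)_+^2-b^2. \label{eq:hbound}
\end{align}
The right side is strictly decreasing and vanishes at $\hat\beta$, so $\beta\leq\hat\beta$. If $\sigma\geq m$, then $m+\hat\beta=m+\sigma\leq\sqrt2\rho$. Otherwise, $x=m/\rho$ lies in $[1/\sqrt2,1]$, and $(m+\hat\beta)/\rho=x+1/(2x)$. This is at most $3/2$ because $(2x-1)(x-1)\leq0$.
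\end{IEEEproof}

\section{System Model}\label{sec:model}
The GAW-$N$ system has one source, one monitor and $N$ servers, each of which holds at most one packet. Server $i$ has an i.i.d.\ sequence of service times with values in $(0,\infty]$, and each transmission on that server uses the next entry. The $N$ sequences are independent, and their distributions are arbitrary. The value $\infty$ represents a lost packet, which occupies its server until it is preempted.

The timestamp of a packet is the time at which its transmission starts, and every reception is acknowledged at once. The system starts empty with a fixed age $\Delta(0)>0$. A packet in service is \emph{obsolete} at time $t$ if its timestamp is at most $g(t)$, and only obsolete packets may be preempted. Reference \cite{akar24} preempts when a strictly later timestamp is acknowledged, which makes no difference for F/P since its timestamps are distinct. Our lower bounds also hold under that stricter rule, whereas R/F/P needs to preempt copies of a received sample.

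A \emph{policy} is a measurable rule that starts and preempts transmissions on the basis of past observations and private randomness. Receptions at time $t$ are observed before the decisions at time $t$. We take the rule to be defined for all values of the service times, including those of probability zero, and to start finitely many transmissions in every bounded interval. ZW and F/P are policies in this sense. The mean AoI of a policy is
\begin{align}
\bar\Delta=\limsup_{H\to\infty}\frac1H\int_0^H\E[\Delta(t)]\dd t, \label{eq:objective}
\end{align}
and $\Delta^*$ is the infimum of $\bar\Delta$ over all policies.

The R/F/P policy with freeze time $b\geq0$ takes its first sample at time zero and follows three rules.
\begin{itemize}
\item Each sample is sent on all $N$ servers simultaneously.
\item At the first reception of a sample, its other copies are preempted.
\item The next sample is taken as soon as the previous one has been received and is at least $b$ time units old.
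\end{itemize}
From now on, $Z$ is the minimum of one service time from each server. The quantities $m$, $\sigma$, $\rho$, $\beta$, $\hat\beta$, $X_b$ and $V_b$ refer to this variable, with $\rho=\infty$ allowed.

We will describe the AoI by looking forward in time. For $s\geq0$, let $R(s)$ be the first time at which a packet with timestamp at least $s$ is received, and let $T(s)=R(s)-s$. The function $R$ is nondecreasing. For $0\leq x\leq t$,
\begin{align}
\Delta(t)>x\quad\Longleftrightarrow\quad T(t-x)>x. \label{eq:duality}
\end{align}
Also, $\Delta(t)$ is the length of the set $\{s\in[0,t]:R(s)>t\}$, plus $\Delta(0)$ if $t<R(0)$. Exchanging the order of integration gives, for all $H,K>0$,
\begin{align}
\int_0^{H+K}\Delta(t)\dd t&\geq\int_0^H\big(T(s)\wedge K\big)\dd s, \label{eq:arealow}\\
\int_0^{H}\Delta(t)\dd t&\leq\Delta(0)T(0)+\int_0^HT(s)\dd s. \label{eq:areaup}
\end{align}
Finally, $W(s)$ denotes the time from $s$ to the first transmission that starts at or after $s$.

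\section{Analytical Results for GAW-$N$}\label{sec:analysis}
The following theorem is the main result of the paper. Its proof takes up the first four subsections.

\begin{theorem}\label{thm:main}
Consider the GAW-$N$ system of Section~\ref{sec:model}.
\begin{itemize}
\item[(a)] Every policy satisfies $\bar\Delta\geq\rho=\sqrt{\E[Z^2]}$. In particular, $\Delta^*=\infty$ if $\E[Z^2]=\infty$.
\item[(b)] If $\E[Z^2]<\infty$, then R/F/P with freeze time $\beta$ has mean AoI $m+\beta$, and
\begin{align}
m+\frac{\beta}{N}\leq\Delta^*\leq m+\beta\leq m+\hat\beta\leq\frac32\rho. \label{eq:chain}
\end{align}
\item[(c)] Fix $m>0$ and $\sigma\geq0$. Over all systems, with any number of servers, in which $Z$ has mean $m$ and variance $\sigma^2$, the infimum of $\Delta^*$ is $\rho$ and the supremum is $m+\hat\beta$.
\end{itemize}
\end{theorem}

\subsection{Replicate/Freeze/Preempt (R/F/P) Policy}\label{sec:rfp}
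Assume $m<\infty$. Under R/F/P, the delays of successive samples are i.i.d.\ copies of $Z$, so the sampling instants form a renewal process with gaps $X_b$. The time $T(s)$ is the sum of $W(s)$ and the delay of the next sample, and these two terms are independent. By \eqref{eq:duality}, the time-averaged AoI distribution is that of
\begin{align}
\Delta_b=Z+V_b. \label{eq:rfp}
\end{align}
By \eqref{eq:arealow} and \eqref{eq:areaup}, the mean AoI is $m+\E[V_b]$, which is the single-server formula of \cite{sun17}. Lemma~\ref{lem:beta} now gives all of Theorem~\ref{thm:main}(b) except the first inequality in \eqref{eq:chain}.

\subsection{Arbitrary Policies: The RMS Bound}\label{sec:rms}
Fix a policy. We prove Theorem~\ref{thm:main}(a) in three steps. We first restart the randomness at a stopping time, then compare the first two packets on each server along a sample path, and finally take expectations and sum over time.

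\emph{First step.} Let $\tau$ be a stopping time for the observations of the source, including its private randomness. All statements about $\tau$ refer to the event $\tau<\infty$. A packet is \emph{new} if it starts at or after $\tau$, and \emph{old} otherwise. Let $\G_\tau$ be generated by $\tau$, the private randomness and the full service times of all old packets, including those still in service. Let $Y_i$ and $Y_i'$ be the first two service times of server $i$ that are not used by old packets, and let $Z_\tau=\min_iY_i$.

\begin{lemma}\label{lem:restart}
The following statements hold.
\begin{itemize}
\item[(i)] Given $\G_\tau$, the unused service times are independent and have their original distributions. In particular, $Z_\tau$ is distributed as $Z$.
\item[(ii)] Each server starts at most one packet in $[\tau,R(\tau))$, and $T(\tau)\geq W(\tau)+Z_\tau$.
\item[(iii)] Let $\tau_0,\tau_1,\ldots$ be stopping times with $\tau_{k+1}\geq\tau_k+(Z_{\tau_k}\wedge K)$, and let $\nu$ be the number of $k$ with $\tau_k\leq H$. Then $\E[\nu]\leq(H+K)/\E[Z\wedge K]$, and for uniformly bounded random variables $A_k$,
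\begin{align}
\E\Big[\sum_{k<\nu}A_k\Big]=\E\Big[\sum_{k<\nu}\E[A_k\mid\G_{\tau_k}]\Big]. \label{eq:wald}
\end{align}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Consider the event that exactly $n_i$ old packets were started on server $i$, for each $i$. By causality, this event and the value of $\tau$ on it are determined by the private randomness and the first $n_i$ entries of each sequence. The remaining entries are independent of these. Summing over $(n_1,\ldots,n_N)$ proves (i).

Before $R(\tau)$ we have $g(t)<\tau$, so no new packet is received or obsolete, and none can leave its server. The packet received at $R(\tau)$ is thus the first new packet on its server. It starts no earlier than $\tau+W(\tau)$ and needs at least $Z_\tau$ time units. This proves (ii).

The event $\{k<\nu\}=\{\tau_k\leq H\}$ belongs to $\G_{\tau_k}$, so \eqref{eq:wald} holds for nonnegative $A_k$. For $A_k=Z_{\tau_k}\wedge K$, the sum is at most $H+K$, which bounds $\E[\nu]$. Since $\E[\nu]<\infty$, the identity extends to bounded $A_k$ of either sign.
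\end{IEEEproof}

\emph{Second step.} We measure time from $\tau$ and write $Z$ for $Z_\tau$. Consider the fictitious run of the policy in which all unused service times are replaced by $\infty$. Let $w_i\in[0,\infty]$ be the starting time of the first new packet on server $i$ in that run. Each $w_i$ is $\G_\tau$-measurable. Define
\begin{align}
L=\min_i\,(w_i+Y_i),\qquad L'=\min_i\,(w_i+Y_i'). \label{eq:LL}
\end{align}
By Lemma~\ref{lem:restart}(i), $L$ and $L'$ are i.i.d.\ given $\G_\tau$.

The actual run agrees with the fictitious one until a new packet is received, and no new packet can be preempted before then. Hence $R(0)=L\geq Z$. Moreover, a new packet that starts on server $i$ before time $L$ starts exactly at $w_i$.

A policy can bring the AoI below $Z$ by releasing a server and drawing a shorter service time on it. The next lemma shows that this can happen early only if $L'$ is small.

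\begin{lemma}\label{lem:path}
On every sample path,
\begin{align}
R(s)\geq(s\wedge L')+Z,\qquad 0\leq s<L. \label{eq:path}
\end{align}
\end{lemma}
\begin{IEEEproof}
Call the first new packet on each server \emph{primary}, and all other new packets \emph{secondary}. A primary packet with timestamp at least $s$ cannot be received before $s+Z$. Since $s<L$, it suffices to show that no secondary packet is received before $(L\wedge L')+Z$.

Suppose that some secondary packet is received, and let $t$ be the earliest such time. Let this packet be the $j$th new packet on server $i$, where $j\geq2$. Let $a_1<\cdots<a_j<t$ be the starting times of the first $j$ new packets on that server.

For $n<j$, the packet started at $a_n$ has left the server by time $a_{n+1}$. It was either received or preempted as obsolete, and in both cases $R(a_n)\leq a_{n+1}<t$. By the choice of $t$, the new packet received at $R(a_n)$ is primary, so $R(a_n)\geq a_n+Z$. Also $R(a_n)\geq R(0)=L$. Therefore
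\begin{align}
a_{n+1}\geq\max(L,\,a_n+Z),\qquad 1\leq n<j. \label{eq:spacing}
\end{align}
There are three cases.
\begin{itemize}
\item If $j\geq3$, then $t>a_3\geq a_2+Z\geq L+Z$.
\item If $j=2$ and $a_1\geq L$, then $t>a_2\geq L+Z$.
\item If $j=2$ and $a_1<L$, then $a_1=w_i$. Hence $t=a_2+Y_i'\geq w_i+Z+Y_i'\geq L'+Z$.
\end{itemize}
In each case $t\geq(L\wedge L')+Z$.
\end{IEEEproof}

\emph{Third step.} Fix $K>0$, and let $\ell=L\wedge K$, $\ell'=L'\wedge K$, $z=Z\wedge K$ and $D=(\ell-\ell')_+$. Note that $z\leq\ell$. We bound the area
\begin{align}
A=\int_0^\ell\big(T(s)\wedge K\big)\dd s.
\end{align}
For $0\leq s<\ell$, the monotonicity of $R$ and Lemma~\ref{lem:path} give
\begin{align}
T(s)\wedge K\geq\max\big\{\ell-s,\;z-(s-\ell')_+\big\}. \label{eq:two}
\end{align}
Indeed, each term on the right is at most $K$ and at most $T(s)$. We use the first term on $[0,\ell-z)$ and the second on $[\ell-z,\ell)$. This yields
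\begin{align}
A&\geq\frac{\ell^2-z^2}{2}+z^2-\int_0^\ell(s-\ell')_+\dd s \nonumber\\
&=\frac{\ell^2+z^2-D^2}{2}. \label{eq:pathwise}
\end{align}
By \eqref{eq:var}, $\E[D^2\mid\G_\tau]=\mathrm{Var}(\ell\mid\G_\tau)$. Thus the area that secondary packets can save cancels, in expectation, against the variance contained in $\E[\ell^2\mid\G_\tau]$. With $\rho_K^2=\E[(Z\wedge K)^2]$, we obtain
\begin{align}
\E[A\mid\G_\tau]\geq\frac{(\E[\ell\mid\G_\tau])^2+\rho_K^2}{2}\geq\rho_K\,\E[\ell\mid\G_\tau]. \label{eq:cycle}
\end{align}

We return to the original time axis, and set $\tau_0=0$ and $\tau_{k+1}=\tau_k+(T(\tau_k)\wedge K)$. Lemma~\ref{lem:restart}(iii) applies, and $H<\tau_\nu\leq H+K$. We apply \eqref{eq:cycle} at each $\tau_k$ and use \eqref{eq:arealow} and \eqref{eq:wald} to get
\begin{align*}
\E\int_0^{H+2K}\!\Delta(t)\dd t&\geq\E\int_0^{\tau_\nu}\big(T(s)\wedge K\big)\dd s\\
&\geq\rho_K\,\E[\tau_\nu]\geq\rho_KH.
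\end{align*}
Hence $\bar\Delta\geq\rho_K$, even with $\liminf$ in \eqref{eq:objective}. By monotone convergence, $\rho_K\to\rho$ as $K\to\infty$. This proves Theorem~\ref{thm:main}(a).

\subsection{Arbitrary Policies: A Bound That Depends on $N$}
We next prove $\bar\Delta\geq m+\beta/N$ when $\E[Z^2]<\infty$. Lemma~\ref{lem:restart}, applied at a deterministic time $s$, gives
\begin{align}
\E[T(s)\wedge2K]\geq\E[W(s)\wedge K]+\E[Z\wedge K]. \label{eq:split}
\end{align}
Let $\beta_K\leq K$ solve \eqref{eq:beta} for $Z\wedge K$. The corresponding functions $h$ converge pointwise, so $\beta_K\to\beta$ as $K\to\infty$.

Let $\tau_0$ be the first transmission instant, and let $\tau_{k+1}$ be the first one at or after $R(\tau_k)$. Define $\nu$ as in Lemma~\ref{lem:restart}(iii). For $k<\nu$, let $I_k=[\tau_k,\tau_{k+1}\wedge(H+K))$. By Lemma~\ref{lem:restart}(ii), this interval has length $\ell_k\geq z_k=Z_{\tau_k}\wedge K$, and the transmission instants cut it into at most $N$ pieces.

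On a piece of length $y$, the integral of $W(s)\wedge K$ is at least $\varphi(y)=\int_0^y(x\wedge K)\dd x$. Since $\varphi$ is convex and $\varphi(0)=0$, the integral over $I_k$ is at least $N\varphi(\ell_k/N)$. Therefore
\begin{align}
&\int_{I_k}\Big((W(s)\wedge K)-\frac{\beta_K}{N}\Big)\dd s \nonumber\\
&\qquad\geq\frac1N\int_0^{\ell_k}\big((x\wedge NK)-\beta_K\big)\dd x \nonumber\\
&\qquad\geq\frac{(z_k-\beta_K)_+^2-\beta_K^2}{2N}. \label{eq:block}
\end{align}
The last step holds because the middle expression is smallest, over $\ell_k\geq z_k$, at $\ell_k=\max(z_k,\beta_K)\leq K$. The right side of \eqref{eq:block} is bounded and has mean zero given $\G_{\tau_k}$.

The same integrand contributes at least $-\beta_K^2$ over the initial interval $[0,\tau_0\wedge(H+K))$. This interval and the $I_k$ cover $[0,H]$. By \eqref{eq:wald},
\begin{align*}
\E\int_0^{H+K}\big(W(s)\wedge K\big)\dd s\geq\frac{\beta_KH}{N}-\beta_K^2.
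\end{align*}
Together with \eqref{eq:split} and \eqref{eq:arealow}, this gives $\bar\Delta\geq\E[Z\wedge K]+\beta_K/N$. Letting $K\to\infty$ completes the proof of Theorem~\ref{thm:main}(b).

\subsection{Sharpness}\label{sec:sharp}
Suppose first that $\sigma=0$, so that $\beta=\hat\beta=m/2$. Take $N$ servers with constant service time $m$, and start one packet every $m/N$ time units. The mean AoI is $m+m/(2N)$, which is optimal by \eqref{eq:chain}. This value equals $m+\hat\beta$ for $N=1$ and tends to $\rho$ as $N\to\infty$.

Now let $\sigma>0$. For $0<\varepsilon<m$, set
\begin{align}
d=m+\frac{\sigma^2}{m-\varepsilon},\qquad p=\frac{(m-\varepsilon)^2}{(m-\varepsilon)^2+\sigma^2}. \label{eq:twopoint}
\end{align}
The distribution with mass $1-p$ at $\varepsilon$ and mass $p$ at $d$ has mean $m$ and variance $\sigma^2$. It yields both extremes.

\emph{The supremum.} Take a single server with this distribution, so that $\Delta^*=m+\beta$ by \eqref{eq:chain}. As $\varepsilon\uparrow m$, we have $d\to\infty$, $pd\to0$ and $pd^2\to\sigma^2$. Hence $h(b)$ converges to the right side of \eqref{eq:hbound} for every $b$, and $\beta\to\hat\beta$.

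\emph{The infimum.} Take $n$ reliable servers with constant service time $d$. Add one fast server whose service time is $\varepsilon$ with probability $1-p$ and $\infty$ otherwise. Then $Z$ has the two-point distribution above. Let
\begin{align*}
c=d\Big(1+\frac1n\Big),\qquad b=\frac{c\sqrt p}{1+\sqrt p},
\end{align*}
and take $\varepsilon$ small enough that $b>\varepsilon$. Consider the following policy.
\begin{itemize}
\item The reliable servers take turns, starting one packet every $d/n$ time units. This ensures $T(s)\leq c$ for all $s$.
\item If a packet on the fast server is received, the next one starts $b$ time units after the start of that packet.
\item If it is lost, it is preempted and replaced $c$ time units after its start. It is obsolete by then, since $T(s)\leq c$.
\end{itemize}
The starting times of the packets received from the fast server form a renewal process. Its gaps are $X=b+cJ$, where $\Prob(J=j)=(1-p)p^j$ for $j\geq0$. If the next such starting time is $s+x$, then $T(s)\leq\varepsilon+(x\wedge c)$. We compute
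\begin{align*}
\E[X]&=b+\frac{cp}{1-p}=\frac{c\sqrt p}{1-p},\\
\E\int_0^X(x\wedge c)\dd x&=\frac{(1-p)b^2}{2}+pcb-\frac{pc^2}{2}+\frac{pc^2}{1-p}\\
&=\frac{pc^2}{1-p}.
\end{align*}
The renewal reward theorem, \eqref{eq:areaup} and $pd^2\leq\rho^2$ give
\begin{align}
\Delta^*\leq\varepsilon+c\sqrt p\leq\varepsilon+\Big(1+\frac1n\Big)\rho.
\end{align}
Letting $\varepsilon\downarrow0$ and $n\to\infty$ completes the proof of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:ratio}
For a GAW-$N$ system with $\E[Z^2]<\infty$, let $\gamma=(m+\beta)/\Delta^*$ be the ratio of the mean AoI of the best R/F/P policy to the optimum. The supremum of $\gamma$ over all such systems is $3/2$. If $\sigma\geq m$, then $\gamma\leq1+m/\sigma$. The supremum over systems with two servers lies in $[6/5,7/5]$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:main} gives $\gamma\leq3/2$, and $N$ equal constant servers give $\gamma=3N/(2N+1)$. If $\sigma\geq m$, then $\gamma\leq(m+\sigma)/\rho\leq1+m/\sigma$.

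Let $N=2$. If $\beta\leq4m/3$, then $\gamma\leq(m+\beta)/(m+\beta/2)\leq7/5$. Otherwise $\hat\beta>m$, so $\beta\leq\hat\beta=\sigma$ and $\gamma\leq(m+\beta)/\sqrt{m^2+\beta^2}$. This expression is decreasing for $\beta\geq m$ and equals $7/5$ at $\beta=4m/3$.
\end{IEEEproof}

\subsection{Peak AoI}
A transmission instant $\tau$ is \emph{successful} if $g(t)=\tau$ for some $t$. The peak that follows it is $\Phi_\tau=R(\tau+)-\tau$, where $R(\tau+)$ is the first reception time of a timestamp larger than $\tau$. Let $S_H$ be the set of successful instants in $[0,H]$. For a policy that transmits with positive probability, we define the mean PAoI as
\begin{align}
\bar\Phi=\limsup_{H\to\infty}\frac{\E[\sum_{\tau\in S_H}\Phi_\tau]}{\E[|S_H|]}.
\end{align}
The denominator is finite by Lemma~\ref{lem:restart}(ii) and (iii). The optimum of this quantity is governed by the first moment of $Z$.

\begin{theorem}\label{thm:peak}
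In a GAW-$N$ system with $m<\infty$, every such policy has $\bar\Phi\geq m$, and R/F/P with $b=0$ has $\bar\Phi=2m$. The resulting factor two cannot be lowered uniformly in $N$.
\end{theorem}
\begin{IEEEproof}
Let $\tau$ be the $j$th distinct transmission instant. Count the packets started at $\tau$ as old, and let $\G$ be the corresponding enlargement of $\G_\tau$. The proofs of Lemma~\ref{lem:restart}(i) and (ii) apply with $R(\tau+)$ in place of $R(\tau)$. They give $\Prob(\Phi_\tau>x\mid\G)\geq\Prob(Z>x)$, where $\Phi_\tau$ is defined whether or not $\tau$ is successful.

Let $y$ be the smallest service time of the packets started at $\tau$. It is $\G$-measurable, and $\tau$ is successful exactly when $\Phi_\tau>y$. The events $\{\Phi_\tau>x\}$ and $\{\Phi_\tau>y\}$ are nested given $\G$, so
\begin{align*}
\Prob(\Phi_\tau>x,\ \Phi_\tau>y\mid\G)\geq\Prob(Z>x)\,\Prob(\Phi_\tau>y\mid\G).
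\end{align*}
Integrating over $x$, taking expectations on $\{\tau\leq H\}$ and summing over $j$ gives $\bar\Phi\geq m$.

Under R/F/P with $b=0$, each peak is the sum of two consecutive delays, so $\bar\Phi=2m$. The staggered constant servers of Section~\ref{sec:sharp} have $\bar\Phi=m+m/N$.
\end{IEEEproof}

\subsection{AoI Distribution and Multi-Hop Networks}
We now replace the parallel servers by the links of a finite directed multigraph that contains the source and the monitor. The model is as follows.
\begin{itemize}
\item Links do not interfere, and each carries one packet at a time. An attempt on a link has a duration in $(0,\infty]$, after which it succeeds or fails. These outcomes are i.i.d.\ on each link and independent across links.
\item The source may send any present or past sample. Every other node may send any packet that it has received.
\item All receptions and failures are known everywhere at once. A packet may be preempted only if the monitor, or the receiving node of its link, holds a timestamp that is at least as large.
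\end{itemize}
Let $Y_e$ be the total duration of consecutive attempts on link $e$ up to and including the first success, with $Y_e=\infty$ if there is none. Let $Z$ be the length of the shortest path from the source to the monitor with link weights $Y_e$. For GAW-$N$, this agrees with the earlier definition.

In a network, R/F/P floods each sample. Every node that holds the sample sends it on all outgoing links and repeats failed attempts. All copies are preempted when the monitor receives the sample, and the freezing rule is unchanged. The delay of a sample is distributed as $Z$, so Section~\ref{sec:rfp} applies as it stands.

A \emph{limiting AoI distribution} of a policy is a probability distribution on $[0,\infty)$ that is the weak limit, along some sequence $H\to\infty$, of the distribution of $\Delta(t)$ with $t$ uniform on $[0,H]$. A steady-state distribution is one example.

\begin{theorem}\label{thm:network}
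In the network model above, let $\Delta$ and $\Delta'$ be independent draws from a limiting AoI distribution of any policy. Then $m<\infty$, and there is a freeze time $b$ such that $Z\st\Delta$ and $V_b\st\Delta$. Consequently, the AoI $\Delta_b$ of R/F/P satisfies
\begin{align}
\Delta_b\st\Delta+\Delta',\qquad \E[f(\Delta_b)]\leq\E[f(2\Delta)] \label{eq:icx}
\end{align}
for every nondecreasing convex $f\geq0$. No constant smaller than two is valid in \eqref{eq:icx} for all networks. Moreover, $\Delta^*$ is finite exactly when $\E[Z^2]<\infty$, and then
\begin{align}
\max(m,\beta)\leq\Delta^*\leq m+\beta. \label{eq:netmean}
\end{align}
\end{theorem}
\begin{IEEEproof}
We first extend the inequality $T(\tau)\geq Z_\tau$ to networks. Given a stopping time $\tau$, call an attempt new if it carries a timestamp of at least $\tau$. Define $\G_\tau$ as before, from the outcomes of all attempts started before $\tau$. Whether an attempt is new is decided before its outcome is drawn. Hence the outcomes of the successive new attempts on each link, extended by independent draws if there are finitely many, form independent i.i.d.\ sequences that are independent of $\G_\tau$. Define the weights $Y_e$ and the shortest-path length $Z_\tau$ from these sequences.

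Let $t_v$ be the first time at which node $v$ holds a timestamp of at least $\tau$, with $t_v=\tau$ at the source. Suppose that $t_v\leq R(\tau)<\infty$, and that the packet arrives at $v$ over the link $e=(u,v)$. New attempts on $e$ start no earlier than $t_u$, and none can be preempted before $t_v$. The attempt that ends at $t_v$ is the first successful one. Thus $t_v\geq t_u+Y_e$. Tracing such links back from the monitor, the times $t_v$ strictly decrease, so we reach the source. This gives $T(\tau)\geq Z_\tau$, and Lemma~\ref{lem:restart}(iii) remains valid with the same proof. Taking $\tau=t-x$ in \eqref{eq:duality} gives $\Prob(\Delta(t)>x)\geq\Prob(Z>x)$ for $t\geq x$, so $Z\st\Delta$.

Next, let $\tau_0=0$ and $\tau_{k+1}=R(\tau_k)$, and let $\nu$ count the $\tau_k$ in $[0,H]$. By Lemma~\ref{lem:restart}(iii), we may pass to a subsequence of horizons along which $\E[\nu]/H\to r<\infty$. On $[\tau_k,\tau_{k+1})$ we have $\Delta(t)>t-\tau_k$. Hence the time in $[0,H]$ during which $\Delta(t)\leq x$ is at most $x\nu$. Also, the time in $[0,H+K]$ during which $\Delta(t)>x$ is at least $\sum_{k<\nu}((Z_{\tau_k}\wedge K)-x)_+$.

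We take expectations using \eqref{eq:wald}, divide by $H$, and let first $H$ and then $K$ tend to infinity. This gives
\begin{align}
\Prob(\Delta>x)\geq\max\big\{1-rx,\;r\,\E[(Z-x)_+]\big\} \label{eq:tail}
\end{align}
at the continuity points of the left side, and hence for all $x\geq0$ by taking limits from the right. Since $\Delta$ is finite, the first term forces $r>0$. At $x=0$, the second term gives $m\leq1/r$. As $\E[X_b]$ increases continuously from $m$ to $\infty$, there is a $b$ with $\E[X_b]=1/r$. Comparing \eqref{eq:tail} with \eqref{eq:residual} shows that $V_b\st\Delta$.

The stochastic order is preserved under independent sums, so \eqref{eq:rfp} gives the first claim in \eqref{eq:icx}. The second follows from $f(\Delta+\Delta')\leq\frac12f(2\Delta)+\frac12f(2\Delta')$.

For sharpness, take $N$ staggered servers with constant service time one, so that $\Delta\leq1+1/N$. Let $0<\kappa<2$, and take $N$ so large that $a=\kappa(1+1/N)<2$. For $f(x)=(x-a)_+$, we have $\E[f(\kappa\Delta)]=0$. However, $\Delta_b$ is uniform on $[1,1+\max(b,1)]$, so $\E[f(\Delta_b)]>0$ for every $b$.

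Finally, suppose that a policy has $\bar\Delta<\infty$. Its time-averaged distributions are tight, so it has a limiting AoI distribution, and $\E[\Delta]\leq\bar\Delta$ by Fatou's lemma. Hence $m\leq\bar\Delta$ and $\E[V_b]\leq\bar\Delta$. The second inequality forces $\E[Z^2]<\infty$, and Lemma~\ref{lem:beta} then gives $\beta\leq\bar\Delta$. Conversely, if $\E[Z^2]<\infty$, then R/F/P attains $m+\beta$.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:numerical}
Table~\ref{tab:examples} evaluates the bounds for four systems. All entries come from closed-form expressions. The lower bound is $\max(\rho,m+\beta/N)$, and R/F/P uses the freeze time $\beta$.

\begin{table}[tb]
\caption{Lower bound on the mean AoI of all policies, and mean AoI of R/F/P.}
\centering
\begin{tabular}{|l|c|c|}
\hline
System & Lower bound & R/F/P\\
\hline\hline
2 exponential servers, rate 1 & 0.725 & 0.951\\ \hline
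100 exponential servers, rate 1 & 0.0141 & 0.0190\\ \hline
10 constant servers, service time 1 & 1.05 & 1.5\\ \hline
One lossy and one reliable server & 0.1 & 0.1009\\ \hline
\end{tabular}
\label{tab:examples}
\end{table}

The first example has exponential servers with total rate $\mu$. Here \eqref{eq:beta} reads $(\mu\beta)^2=2\mathrm{e}^{-\mu\beta}$, so $\beta\approx0.9012/\mu$. The optimum therefore lies between $1.414/\mu$ and $1.902/\mu$, however the rate is divided among the servers. For two servers of rate one, ZW has mean AoI $1.25$ \cite{akar24}, and R/F/P lowers it by $24\%$. The largest reduction reported for F/P in \cite{akar24} is $13.6\%$. For $N$ servers of rate one, the AoI under ZW is the minimum of $N$ independent Erlang-2 variables, with mean $\int_0^\infty(1+x)^N\mathrm{e}^{-Nx}\dd x$. For $N=100$ this is $0.132$, about seven times the value for R/F/P.

The second example has ten constant servers. Replication brings no benefit here, and staggering attains the lower bound. These are the systems on which the ratio in Corollary~\ref{cor:ratio} approaches $3/2$.

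The third example has two servers. One has constant service time one. The other loses a packet with probability $p=0.01$ and otherwise takes time $\varepsilon$, and the table shows the limit $\varepsilon\to0$. Then $\rho=\sqrt p$ and $m+\beta=p+\sqrt p/(1+\sqrt p)$, so R/F/P is within $1\%$ of optimal. A policy that never preempts blocks the lossy server forever at its first loss. It uses that server at most $1/p$ times in expectation, so its mean AoI is at least one. Letting $p\to0$ shows that the gain from preempting obsolete packets is unbounded even for two servers.

\section{Conclusions and Future Work}\label{sec:conclusions}
We have studied a GAW source with independent parallel servers, instantaneous acknowledgments and preemption of obsolete packets. Its minimum mean AoI is at least the RMS value of the smallest service time, and replication with a deterministic freeze achieves at most $3/2$ times that value. Both constants are sharp when the number of servers is unrestricted. Factor-two guarantees hold for the mean PAoI and, also in multi-hop networks, for the AoI distribution.

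These results do not identify an exactly optimal policy for a general system, and three further questions remain open. The first is the worst-case ratio for a fixed number of servers. Constant service times give $3N/(2N+1)$, and for two servers our upper bound is $7/5$. The second is the best factor for the mean AoI in networks, or when a stored sample may be sent later. Lemma~\ref{lem:path} uses the fact that timestamps equal starting times, and in these wider models we have proved only the factor two in \eqref{eq:netmean}. The third is whether a similar law holds with delayed acknowledgments or with several sources.

\end{document}
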